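\documentclass{article}

\usepackage{times}
\usepackage[utf8]{inputenc}
\usepackage{amsmath}
\usepackage{amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newcommand{\dist}{\mathit{dist}}

\title{A Short Proof that Data-Driven Norm Synthesis\\ is NP-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Conditional norms with deadlines tell the agents in a multi-agent system what they must do or avoid. Given traces labelled as acceptable or unacceptable, the norm synthesis problem asks for a norm that is violated on exactly the unacceptable ones. Dell'Anna et al.\ proved this problem NP-complete, with one reduction from 3SAT for prohibitions and another for obligations. In this paper, we give a single, shorter reduction from 3SAT that covers both. It has one acceptable trace per literal and one unacceptable trace per clause, once the clauses $x \vee \neg x$ have been added. It shows that the problem remains hard when acceptable traces have one state and unacceptable traces have at most four.
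\end{abstract}

\section{Introduction}

Norms let the designer of a multi-agent system (MAS) influence agents without programming them. A conditional norm comes into force when some condition holds, and then prohibits or requires a certain kind of state until a deadline is reached \citep{tinnemeier09}. It is not always evident which norm will serve the purpose of the system. When past executions have been recorded and judged, one can try to read the norm off the data, by asking for a norm that is obeyed on every good execution and violated on every bad one.

\citet{dellanna21} showed that deciding whether such a norm exists is NP-complete, both for prohibitions and for obligations (their Theorems 1 and 2). Their reductions from 3SAT introduce two auxiliary states, and use special traces to force these states to be the beginning and the end of a violation. The truth assignment is stored in the remaining component of the norm. This takes fourteen forms of trace for prohibitions, and a second construction with six forms for obligations.

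In this paper, we prove both theorems with one reduction from 3SAT that has two forms of trace and no auxiliary states. The idea is to store the assignment in the two ends of a violation: violations begin at true literals and end at false ones. One-state traces suffice to keep these two roles apart. Moreover, the violations we need occur between consecutive states, where prohibitions and obligations behave alike. The same instances show that synthesising a set of at most $m$ norms is NP-complete. They also show that minimal revision of a norm is NP-hard for every polynomial-time computable distance (with the threshold in binary), and NP-complete if, in addition, solutions of polynomial size suffice.

The closest earlier work is \citet{dellanna21}, from which we take the definitions, the NP-completeness statements and the argument for membership in NP. A later version appeared as \citet{dellanna22a}. Our numbering and comparisons refer to the arXiv text, the only version whose proofs we have examined; we know of no other proof. A practical method for revising conditional prohibitions from data is developed in \citet{dellanna22b}. The shape of our reduction comes from learning theory. \citet{pitt88} showed that it is NP-hard to find a two-term DNF consistent with given examples, by encoding set splitting with one positive example per element and one negative example per set. We adapt this pattern to traces, but use none of their results. Learning temporal formulas from traces is also NP-hard \citep{fijalkow21,bordais23}. There the size of the formula is bounded, whereas here its temporal shape is fixed and its propositional parts are arbitrary. Finally, \citet{shoham95} proved NP-completeness for the synthesis of social laws, where the input is a model of the agents rather than a sample of their behaviour.

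\section{Preliminaries}

In this section we recall the setting of \citet{dellanna21}.

Let $L$ be a finite set of propositions. A \emph{state} is a truth assignment to $L$. It is written as its \emph{state description}, the conjunction of the literals true in it. A \emph{trace} $\rho$ is a finite sequence of states $\rho[1],\rho[2],\ldots$. The data consist of a finite set of traces $\Gamma$, partitioned into \emph{positive} traces $\Gamma_T$ and \emph{negative} traces $\Gamma_F$. We write $S$ for the set of states that occur in $\Gamma$. For $X \subseteq S$, the disjunction $\phi_X$ of the descriptions of the states in $X$ is true exactly on $X$, and its size is polynomial in that of $\Gamma$. The empty disjunction is $\bot$.

\begin{definition}[Conditional Norm]
A \emph{norm} is either a \emph{prohibition} $(\phi_C, P(\phi_P), \phi_D)$ or an \emph{obligation} $(\phi_C, O(\phi_O), \phi_D)$, where the condition $\phi_C$, the deadline $\phi_D$, and $\phi_P$ or $\phi_O$ are propositional formulas over $L$.
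\end{definition}

\begin{definition}[Violation]\label{def:violation}
A \emph{violation} of a norm on a trace $\rho$ is a pair of positions $i \leq j$ such that:
\begin{itemize}
\item for a prohibition, $\rho[i] \models \phi_C$, $\rho[j] \models \phi_P$, and $\rho[k] \not\models \phi_D$ whenever $i < k < j$;
\item for an obligation, $\rho[i] \models \phi_C$, $\rho[j] \models \phi_D$, and $\rho[k] \not\models \phi_O$ whenever $i \leq k \leq j$.\footnote{Definition 3 of \citet{dellanna21} has the last state of the trace in place of $\rho[j]$. This is a misprint: their restatement of the problem in terms of sets of states, on which their proof is based, has $\rho[j]$.}
\end{itemize}
The norm is \emph{violated} on $\rho$ if there is such a pair, and \emph{obeyed} otherwise.
\end{definition}

\section{Complexity of Norm Synthesis}

Call a norm \emph{correct} for $\Gamma$ if it is obeyed on every positive trace and violated on every negative trace.

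\subsection{Prohibition and Obligation Synthesis}

\begin{definition}
The \emph{prohibition (obligation) synthesis problem} is:
\begin{description}
\item[Instance] A finite set $L$ of propositions, and a finite set $\Gamma$ of traces over $L$ partitioned into $\Gamma_T$ and $\Gamma_F$.
\item[Question] Is some prohibition (obligation) over $L$ correct for $\Gamma$?
\end{description}
\end{definition}

To treat both problems together, we associate two sets of states $A, B \subseteq S$ with a norm. For a prohibition, they consist of the states satisfying $\phi_C$ and $\phi_P$, respectively. For an obligation, they consist of the states satisfying $\phi_C \wedge \neg\phi_O$ and $\phi_D \wedge \neg\phi_O$. For either kind of norm and any $\rho \in \Gamma$, Definition~\ref{def:violation} gives:
\begin{quote}
$(*)$ Every violation $(i,j)$ has $\rho[i] \in A$ and $\rho[j] \in B$. The converse holds when $j = i$ or $j = i+1$.
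\end{quote}
The converse holds because no position then lies strictly between $i$ and $j$.

\begin{theorem}\label{thm:main}
The prohibition synthesis problem and the obligation synthesis problem are NP-complete. Both remain so when positive traces have one state and negative traces have at most four.
\end{theorem}

\begin{proof}
Only the truth values of the three formulas on $S$ matter, and every subset of $S$ is definable. Hence both problems are in NP: guess three subsets of $S$, and test every pair of positions in every trace.

For hardness we reduce from 3SAT \citep{karp72}. Let $\Phi$ be a set of clauses, each with one to three literals. Add the clause $x \vee \neg x$ for every variable $x$, which does not affect satisfiability. We use the literals themselves as states: $L$ has one proposition per literal, and the state $\ell$ makes only its own proposition true. Writing $\bar\ell$ for the complement of $\ell$, let
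\begin{align*}
\Gamma_T &= \{\, (\ell) : \ell \text{ is a literal} \,\},\\
\Gamma_F &= \{\, (\ell_1, \ldots, \ell_r, \bar\ell_r) : \ell_1 \vee \cdots \vee \ell_r \text{ is a clause of } \Phi \,\}.
\end{align*}
In particular, $(x, \neg x, x)$ is a negative trace for every variable $x$. The construction takes polynomial time.

\emph{If $\Phi$ is satisfiable, there is a correct norm of each kind.} Let $T$ and $F$ be the sets of true and false literals under a satisfying assignment. The norms
\[
(\phi_T, P(\phi_F), \bot) \qquad\text{and}\qquad (\phi_T, O(\bot), \phi_F)
\]
both have $A = T$ and $B = F$. These sets are disjoint, so by $(*)$ both norms are obeyed on the positive traces. In a negative trace, let $\ell_i$ be the last true literal among $\ell_1, \ldots, \ell_r$. The next state is false, since it is $\ell_{i+1}$ if $i < r$ and $\bar\ell_r$ if $i = r$. By $(*)$, the pair $(i,i+1)$ is a violation.

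\emph{If there is a correct norm of either kind, $\Phi$ is satisfiable.} By $(*)$, the positive traces force $A \cap B = \emptyset$. A violation $(i,j)$ on $(\ell_1, \ldots, \ell_r, \bar\ell_r)$ therefore has $i < j$, so $i \leq r$ and $\ell_i \in A$. Thus $A$ contains a literal of every clause. A violation on $(x, \neg x, x)$ puts $x$ or $\neg x$ in $B$, so $A$ does not contain both. Hence some assignment makes all the literals in $A$ true, and it satisfies $\Phi$.
\end{proof}

\subsection{Sets of Norms}

A set of norms is \emph{correct} for $\Gamma$ if all its members are obeyed on every positive trace, and some member is violated on each negative trace.

\begin{corollary}
Given $L$, $\Gamma$ and a number $m$, it is NP-complete to decide whether there is a correct set of at most $m$ norms. This holds whether prohibitions, obligations, or both are allowed.
\end{corollary}

\begin{proof}
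A correct set remains correct if we keep just one violated norm for each negative trace. So it suffices to guess at most $\min(m,|\Gamma_F|)$ norms, each given by its kind and three subsets of $S$. For hardness, take $m = 1$ in the reduction above, which works for both kinds of norm at once.
\end{proof}

\section{Complexity of Minimal Revision}

In this section we turn to the problem of repairing an existing norm. Fix a distance $\dist$ between norms, with values in the natural numbers.

\begin{definition}
The \emph{minimal prohibition (obligation) revision problem} is:
\begin{description}
\item[Instance] $L$ and $\Gamma$ as before, a prohibition (obligation) $\alpha$ over $L$, and a number $m$ in binary.
\item[Question] Is there a prohibition (obligation) $\alpha'$ over $L$ that is correct for $\Gamma$ and has $\dist(\alpha,\alpha') \leq m$?
\end{description}
\end{definition}

\begin{theorem}\label{thm:revision}
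If $\dist$ is computable in polynomial time, both revision problems are NP-hard. If, in addition, every solvable instance has a solution $\alpha'$ of size polynomial in the instance, they are NP-complete.
\end{theorem}

\begin{proof}
Given $\Phi$, construct $L$ and $\Gamma$ as in Theorem~\ref{thm:main}, and let $\alpha$ be the norm of the required kind whose three formulas are $\bot$. If $\Phi$ is satisfiable, the correct norm exhibited in that proof has polynomial size. Its distance from $\alpha$ is computable in polynomial time, and so has at most $q(|\Phi|)$ bits for a fixed polynomial $q$. With $m = 2^{q(|\Phi|)}$, the revision instance is therefore solvable. If $\Phi$ is unsatisfiable, there is no correct norm at any distance. Under the additional hypothesis, membership in NP follows by guessing $\alpha'$ and checking it.
\end{proof}

The additional hypothesis is tacit in the guess-and-check argument for Theorem 3 of \citet{dellanna21}. It holds for the distance they suggest, which counts the disjuncts added to or removed from formulas in DNF. Indeed, in each formula of a solution, keep one added disjunct for each state of $S$ that satisfies some added disjunct, and discard the other additions. Truth values on $S$ are unchanged, the distance does not grow, and at most $3|S|$ added disjuncts remain.

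The hypothesis cannot simply be omitted, even if $\dist$ is bounded. Let $\alpha_e$ be the prohibition $(\bot \wedge \cdots \wedge \bot, P(\bot), \bot)$ with $e$ conjuncts. Put two distinct norms at distance $1$ if one is some $\alpha_e$ and the $e$-th Turing machine halts on empty input in a number of steps at most the size of the other. Otherwise put them at distance $2$. This is a bounded metric computable in polynomial time. For $\Gamma_T = \emptyset$ and $\Gamma_F = \{(s)\}$, no $\alpha_e$ is correct, but there are arbitrarily long correct prohibitions. So $\alpha_e$ has a revision within distance $1$ exactly when the $e$-th machine halts, and the problem is undecidable.

\section{Conclusions}

We gave one short reduction showing that prohibition synthesis and obligation synthesis are both NP-complete. The hardness lies already in choosing the states at which violations begin and end: the correct prohibitions in the reduction have no deadline, and the traces have at most four states. Restricting synthesis to deadline-free prohibitions, or to traces of this length, therefore does not make it tractable unless $\mathrm{P} = \mathrm{NP}$.

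\end{document}
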